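\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of the Convergence Rate Bound for a Message-passing Linear System Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rate bound of Zhang, Cai and Fu for a message-passing algorithm which extends Gaussian Belief Propagation (BP) to non-symmetric linear systems. The original proof compares three auxiliary linear systems on an unwrapped tree. We stay on the given graph, read each message as an equation in two unknowns, and substitute the true solution into it. The resulting residuals obey a homogeneous recursion, and one induction then shows both that the algorithm is well defined and that the bound holds. The assumption of weakly scaled diagonal dominance and all the constants are unchanged, and no external result is used.
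\end{abstract}

\section{Introduction}\label{sec1}

A sparse linear system $Ax=b$ can often be solved over a network in which each node holds one equation and talks only to its neighbours. When $A$ is symmetric and positive definite, one method of this kind is Gaussian Belief Propagation (BP). Weiss and Freeman \cite{Weiss} proved its convergence under diagonal dominance by unwrapping the graph into a tree. Malioutov, Johnson and Willsky \cite{Malioutov} extended this to walk-summable matrices, and Moallemi and Van Roy \cite{RoyQ} allowed more general initial messages. Geometric error bounds under scaled diagonal dominance appear in \cite{RoyC,ZF}, and the error for Laplacian systems is characterised in \cite{RT}. All of these analyses use unwrapped trees or sums over walks.

For non-symmetric $A$, versions of the algorithm were given by Cai, Zhang and Fu \cite{CZF} and by Fanaskov \cite{Fanaskov}, with convergence proved by walk sums. Zhang, Cai and Fu \cite[Theorem~1]{ZCF} then bounded the error at every node and every iteration, under a condition which allows some rows of $A$ to fail diagonal dominance. Their proof is the only one of this bound that we know. It starts with an induction on the message coefficients, builds the unwrapped tree, and transfers the assumption and the iterates to it. A rescaling construction shows that the matrix of the tree is invertible. Three linear systems on the tree are then compared, using the exactness of the algorithm on acyclic graphs, which is proved by walk sums in \cite{CZF}. Finally, the error is estimated at the leaves, the inner layers and the root.

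Our aim is to reach the same bound by one induction on the given graph. The contributions are as follows.
\begin{itemize}
\item We show by substitution that the residuals of the messages at the true solution satisfy a homogeneous recursion (Lemma~\ref{lem:res}). This identity replaces the tree, its three systems and the exactness theorem for acyclic graphs.
\item We prove \cite[Theorem~1]{ZCF} in full (Theorem~\ref{thm:1}) by comparing each residual with a dominance margin. Positivity of the margin comes out of the same induction, so no preliminary estimate on the messages is needed. Edges with $a_{ij}\ne0=a_{ji}$, which the original proof leaves out, are covered as well.
\end{itemize}

Several ingredients come from earlier work. The view of the updates as Gaussian elimination is found in \cite{Plarre,Fanaskov}, and the fictitious node used below is taken from \cite{CZF}. The closest precedent for Lemma~\ref{lem:res} is \cite[Lemma~2]{RoyC}, reused in \cite{ZF}. For a symmetric linear system it says that residuals which start at zero stay at zero. Those papers then turn to the tree to handle non-zero residuals. The quantities $\Lambda$ and $\eta$ in the bound are due to \cite{ZCF}, and Remark~\ref{rem:compare} identifies the calculation that we share with that paper.

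Sections~\ref{sec2} and~\ref{sec3} describe the problem and the algorithm. Section~\ref{sec4} derives the residual recursion, and Section~\ref{sec5} proves the bound and its consequences. Examples and conclusions follow in Sections~\ref{sec6} and~\ref{sec7}.

\section{Problem Formulation}\label{sec2}

Let $A=\{a_{ij}\}\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$. The {\em induced graph} $G=\{V,E\}$ has nodes $V=\{1,\ldots,n\}$, and distinct nodes $i,j$ are adjacent when at least one of $a_{ij},a_{ji}$ is non-zero. We write $N_i$ for the set of neighbours of $i$. Node $i$ holds the equation
\begin{align}
a_{ii}x_i+\sum_{v\in N_i}a_{iv}x_v=b_i \label{eq:row}
\end{align}
and seeks the component $x_i^{\star}$ of the solution $x^{\star}$ of $Ax=b$.

Given $D=\mathrm{diag}\{d_i\}$ with all $d_i>0$, put $\|x\|_d=\max_{i\in V}|x_i|/d_i$. The problem is to bound the error of node $i$ after $k$ iterations by a multiple of $\|x^{\star}\|_d$.

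\section{Distributed Message-passing Solver}\label{sec3}

The solver of \cite{CZF,ZCF} is recalled in Algorithm~\ref{alg1}. The pair $(a_{i\to j}^{(k)},b_{i\to j}^{(k)})$ is the {\em message} from node $i$ to its neighbour $j$ at iteration $k$.

\begin{algorithm}[ht]
\caption{(Message-passing Solver)}\label{alg1}
\begin{itemize}
\item \textbf{Initialisation:} $a_{i\to j}^{(0)}=a_{ii}$ and $b_{i\to j}^{(0)}=b_i$ for all $i\in V$, $j\in N_i$.
\item \textbf{Iteration $k\ge1$:} Every node $i$ forms its estimate $x_i^{(k)}=b_i^{(k)}/a_i^{(k)}$, where
\begin{align*}
a_i^{(k)}=a_{ii}-\sum_{v\in N_i}\frac{a_{iv}a_{vi}}{a_{v\to i}^{(k-1)}},\qquad
b_i^{(k)}=b_i-\sum_{v\in N_i}\frac{a_{iv}b_{v\to i}^{(k-1)}}{a_{v\to i}^{(k-1)}},
\end{align*}
and sends to every $j\in N_i$ the message
\begin{align*}
a_{i\to j}^{(k)}=a_i^{(k)}+\frac{a_{ij}a_{ji}}{a_{j\to i}^{(k-1)}},\qquad
b_{i\to j}^{(k)}=b_i^{(k)}+\frac{a_{ij}b_{j\to i}^{(k-1)}}{a_{j\to i}^{(k-1)}}.
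\end{align*}
\end{itemize}
\end{algorithm}

After the terms with $v=j$ are cancelled, the updates read
\begin{align}
a_{i\to j}^{(k)}=a_{ii}-\sum_{v\in N_i\setminus j}\frac{a_{iv}a_{vi}}{a_{v\to i}^{(k-1)}},\qquad
b_{i\to j}^{(k)}=b_i-\sum_{v\in N_i\setminus j}\frac{a_{iv}b_{v\to i}^{(k-1)}}{a_{v\to i}^{(k-1)}}. \label{eq:update}
\end{align}
To treat estimates and messages together, we also allow $j=0$ in the initialisation and in (\ref{eq:update}). Here $0$ is a fictitious recipient which belongs to no $N_i$, and we set $a_{i0}=0$, $x_0^{\star}=0$ and $d_0=1$. Then $a_{i\to0}^{(k)}=a_i^{(k)}$ and $b_{i\to0}^{(k)}=b_i^{(k)}$ for $k\ge1$.

\section{Convergence Analysis via Residuals}\label{sec4}

This section states the assumption on $A$ and proves the identity on which the analysis rests.

\begin{defn}\label{def:dd}
\cite{ZCF} Let $a_{ii}>0$ and $d_i>0$ for all $i\in V$, and define $\varrho_i\ge0$ by
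\begin{align}
\varrho_ia_{ii}d_i=\sum_{v\in N_i}|a_{iv}|d_v. \label{eq:rho}
\end{align}
We call $A$ {\em weakly $D$-scaled diagonally dominant} if $\varrho_i\varrho_j<1$ whenever $i$ and $j$ are adjacent.
\end{defn}

Such a matrix is invertible, by a classical argument of a few lines which we include as Lemma~\ref{lem:inv} in the Appendix. We set $\varrho_0=0$, so that $\varrho_i\varrho_j<1$ holds for $j=0$ too.

We read the message from $i$ to $j$ as the equation $a_{i\to j}^{(k)}x_i+a_{ij}x_j=b_{i\to j}^{(k)}$. Its {\em residual} at the true solution is
\begin{align}
r_{i\to j}^{(k)}=b_{i\to j}^{(k)}-a_{i\to j}^{(k)}x_i^{\star}-a_{ij}x_j^{\star}. \label{eq:r}
\end{align}
In particular, (\ref{eq:row}) gives
\begin{align}
r_{i\to j}^{(0)}=b_i-a_{ii}x_i^{\star}-a_{ij}x_j^{\star}=\sum_{v\in N_i\setminus j}a_{iv}x_v^{\star}. \label{eq:r0}
\end{align}

\begin{lem}\label{lem:res}
Let $k\ge1$, and suppose the messages of iteration $k-1$ are defined, with all $a_{v\to i}^{(k-1)}\ne0$. Then, for $i\in V$ and $j\in N_i\cup\{0\}$,
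\begin{align}
r_{i\to j}^{(k)}=-\sum_{v\in N_i\setminus j}\frac{a_{iv}}{a_{v\to i}^{(k-1)}}\,r_{v\to i}^{(k-1)}. \label{eq:res}
\end{align}
\end{lem}

\begin{IEEEproof}
Substituting (\ref{eq:update}) into (\ref{eq:r}) and using (\ref{eq:r0}), we get
\begin{align*}
r_{i\to j}^{(k)}=\sum_{v\in N_i\setminus j}a_{iv}\left(x_v^{\star}-\frac{b_{v\to i}^{(k-1)}-a_{vi}x_i^{\star}}{a_{v\to i}^{(k-1)}}\right).
\end{align*}
By (\ref{eq:r}), the bracket equals $-r_{v\to i}^{(k-1)}/a_{v\to i}^{(k-1)}$.
\end{IEEEproof}

\section{Convergence Rate of the Solver}\label{sec5}

We first prove the general bound, and then deduce from it the more explicit rates in \cite{ZCF}.

\subsection{General Bound on the Convergence Rate}

\begin{thm}\label{thm:1}
\cite[Theorem~1]{ZCF} Let $A$ be weakly $D$-scaled diagonally dominant. For $i\in V$ and $j\in N_i$, put $\eta_{i\to j}^{(0)}=\varrho_i$ and
\begin{align}
\Lambda_{i\to j}^{(k)}&=|a_{ji}|d_i-\frac{a_{ji}a_{ij}d_j\varrho_j}{a_{i\to j}^{(k)}}, && k\ge0, \label{eq:Lambda}\\
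\eta_{i\to j}^{(k)}&=\varrho_i\frac{\sum_{v\in N_i\setminus j}\Lambda_{v\to i}^{(k-1)}\eta_{v\to i}^{(k-1)}}{|a_{ij}|d_j(1-\varrho_i\varrho_j)+\sum_{v\in N_i\setminus j}\Lambda_{v\to i}^{(k-1)}}, && k\ge1. \label{eq:eta}
\end{align}
Then Algorithm~\ref{alg1} never divides by zero, $\Lambda_{i\to j}^{(k)}>0$ whenever $a_{ji}\ne0$, and, for all $i\in V$ and $k\ge1$,
\begin{align}
\frac{|x_i^{(k)}-x_i^{\star}|}{d_i}\le\varrho_i\frac{\sum_{v\in N_i}\Lambda_{v\to i}^{(k-1)}\eta_{v\to i}^{(k-1)}}{\sum_{v\in N_i}\Lambda_{v\to i}^{(k-1)}}\|x^{\star}\|_d. \label{eq:rate}
\end{align}
If $\varrho_i>0$, the denominators in (\ref{eq:eta}) and (\ref{eq:rate}) are positive. If $\varrho_i=0$, both right-hand sides are read as zero.
\end{thm}

\begin{IEEEproof}
Define $\eta_{i\to0}^{(k)}$ by the same formulas with $j=0$, and introduce the {\em margin}
\begin{align*}
m_{i\to j}^{(k)}=a_{i\to j}^{(k)}d_i-\varrho_j|a_{ij}|d_j.
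\end{align*}
We show by induction on $k\ge0$ that, for all $i\in V$ and $j\in N_i\cup\{0\}$,
\begin{align}
m_{i\to j}^{(k)}>0\qquad\mbox{and}\qquad |r_{i\to j}^{(k)}|\le m_{i\to j}^{(k)}\eta_{i\to j}^{(k)}\|x^{\star}\|_d. \label{eq:inv}
\end{align}

For $k=0$, (\ref{eq:rho}) gives $m_{i\to j}^{(0)}\ge a_{ii}d_i(1-\varrho_i\varrho_j)>0$. Also, by (\ref{eq:r0}), (\ref{eq:rho}) and $\varrho_i\varrho_j<1$,
\begin{align*}
|r_{i\to j}^{(0)}|\le(\varrho_ia_{ii}d_i-|a_{ij}|d_j)\|x^{\star}\|_d\le\varrho_im_{i\to j}^{(0)}\|x^{\star}\|_d.
\end{align*}

Now let $k\ge1$ and assume (\ref{eq:inv}) for $k-1$. Positive margins force $a_{v\to i}^{(k-1)}>0$ for all $v\in N_i$, so the messages of iteration $k$ are defined. Since $a_{iv}a_{vi}\le|a_{iv}||a_{vi}|$, (\ref{eq:Lambda}) gives
\begin{align}
\Lambda_{v\to i}^{(k-1)}\ge\frac{|a_{iv}|}{a_{v\to i}^{(k-1)}}\,m_{v\to i}^{(k-1)}. \label{eq:Lm}
\end{align}
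Hence $\Lambda_{v\to i}^{(k-1)}$ is non-negative, and it is positive when $a_{iv}\ne0$.

If $\varrho_i=0$, all off-diagonal entries of row $i$ vanish. Then $m_{i\to j}^{(k)}=a_{ii}d_i$ and $r_{i\to j}^{(k)}=0$, so (\ref{eq:inv}) holds. If $\varrho_i>0$, multiply the first equation of (\ref{eq:update}) by $\varrho_id_i$ and use (\ref{eq:rho}) to get
\begin{align}
\varrho_im_{i\to j}^{(k)}=|a_{ij}|d_j(1-\varrho_i\varrho_j)+\sum_{v\in N_i\setminus j}\Lambda_{v\to i}^{(k-1)}. \label{eq:m}
\end{align}
No term on the right is negative. Row $i$ has a non-zero off-diagonal entry, and the corresponding term is positive, so $m_{i\to j}^{(k)}>0$. Moreover, (\ref{eq:m}) is exactly the denominator in (\ref{eq:eta}). Using Lemma~\ref{lem:res} with (\ref{eq:Lm}), then the induction hypothesis, and then (\ref{eq:eta}), we obtain
\begin{align*}
|r_{i\to j}^{(k)}|
\le\sum_{v\in N_i\setminus j}\Lambda_{v\to i}^{(k-1)}\frac{|r_{v\to i}^{(k-1)}|}{m_{v\to i}^{(k-1)}}
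\le\sum_{v\in N_i\setminus j}\Lambda_{v\to i}^{(k-1)}\eta_{v\to i}^{(k-1)}\|x^{\star}\|_d
=m_{i\to j}^{(k)}\eta_{i\to j}^{(k)}\|x^{\star}\|_d.
\end{align*}
This completes the induction.

For $j=0$ and $k\ge1$, we have $m_{i\to0}^{(k)}=a_i^{(k)}d_i>0$ and $r_{i\to0}^{(k)}=a_i^{(k)}(x_i^{(k)}-x_i^{\star})$. So (\ref{eq:inv}) becomes $|x_i^{(k)}-x_i^{\star}|/d_i\le\eta_{i\to0}^{(k)}\|x^{\star}\|_d$, which is (\ref{eq:rate}).
\end{IEEEproof}

\begin{rem}\label{rem:zero}
In \cite{ZCF}, $\Lambda_{i\to j}^{(k)}>0$ is asserted on every edge, and the proof takes $a_{ji}\ne0$ for granted. If $a_{ji}=0$, then (\ref{eq:Lambda}) is zero, so the qualification in Theorem~\ref{thm:1} is necessary. The convention for $\varrho_i=0$ only assigns a value to expressions of the form $0/0$.
\end{rem}

\begin{rem}\label{rem:compare}
The identity (\ref{eq:m}) is an equality version of \cite[eq.~(19)]{ZCF}, and $r/m$ plays the part of the scaled tree message $\beta$ which is estimated there layer by layer. The other steps of that proof are no longer needed. Lemma~\ref{lem:res} removes the tree, its three systems, \cite[Lemma~2]{ZCF} and the use of exactness on acyclic graphs. The positivity of $m$, read off from (\ref{eq:m}), removes the separate induction in \cite[Lemma~1]{ZCF}. Generalised diagonal dominance is never used, so the rescaling in \cite[Lemma~4]{ZCF} drops out as well.
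\end{rem}

\subsection{More Explicit Bounds on the Convergence Rate}

\begin{defn}
\cite{ZCF} A {\em non-reversal path} of length $k\ge1$ is a sequence $p=(i_0,\ldots,i_k)$ of successively adjacent nodes with $i_{\ell+2}\ne i_\ell$ throughout. Its {\em gain} is $g(p)=\varrho_{i_0}\cdots\varrho_{i_{k-1}}$. It is a {\em simple loop} if $i_k=i_0$ and this node does not occur in between. We write $P_i^{(k)}$ for the set of non-reversal paths of length $k$ ending at $i$, and $\lambda_{\star}$ for the supremum of $g(p)^{1/k}$ over simple loops of all lengths $k$. An empty maximum or supremum is zero.
\end{defn}

The next result contains the rate bounds of \cite[Corollary~1 and Theorem~2]{ZCF}.

\begin{cor}\label{cor:1}
Let $A$ be weakly $D$-scaled diagonally dominant, and put $\rho=\max_i\varrho_i$ and $M=\max\{1,\rho\}$. Then $\lambda_{\star}<1$ and
\begin{align}
\|x^{(k)}-x^{\star}\|_d&\le\rho^{k+1}\|x^{\star}\|_d, && k\ge1, \label{eq:c1}\\
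\|x^{(k)}-x^{\star}\|_d&\le M^n\lambda_{\star}^{k-n+1}\|x^{\star}\|_d, && k\ge n. \label{eq:c2}
\end{align}
\end{cor}

\begin{IEEEproof}
The fraction in (\ref{eq:eta}) combines the non-negative numbers $\eta_{v\to i}^{(k-1)}$ with non-negative weights of total at most one. Hence $\eta_{i\to j}^{(k)}\le\varrho_i\max_{v\in N_i\setminus j}\eta_{v\to i}^{(k-1)}$. Iterating this and applying Theorem~\ref{thm:1} gives
\begin{align}
\frac{|x_i^{(k)}-x_i^{\star}|}{d_i}\le\varrho_i\max_{p\in P_i^{(k)}}g(p)\,\|x^{\star}\|_d, \label{eq:path}
\end{align}
and (\ref{eq:c1}) follows. For a simple loop, $g(p)^2=\prod_{\ell=0}^{k-1}\varrho_{i_\ell}\varrho_{i_{\ell+1}}$, so $\lambda_{\star}^2\le\max_{(i,j)\in E}\varrho_i\varrho_j<1$.

Now take $p\in P_i^{(k)}$. The part of $p$ up to its last visit to $i_0$ is a possibly empty concatenation of simple loops. Remove this part and the next edge, if there is one, and repeat on the remainder, which avoids $i_0$. This splits $p$ into simple loops and at most $n-1$ single edges. Thus $g(p)\le M^{n-1}\lambda_{\star}^{k-n+1}$ for $k\ge n$, and (\ref{eq:path}) gives (\ref{eq:c2}).
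\end{IEEEproof}

\begin{rem}
Let $\bar R$ have zero diagonal and off-diagonal entries $|a_{ij}|/a_{ii}$. Suppose its spectral radius is less than one and has a positive eigenvector $u$. With $d_i=u_i$, every $\varrho_i$ equals this spectral radius, and (\ref{eq:c1}) is \cite[Corollary~1]{ZCF}.
\end{rem}

\section{Illustrating Examples}\label{sec6}

Both examples use $D=I$ and can be checked by hand.

\subsection{Example 1: Sharpness on a Single Loop}

Let $n=3$, $a_{ii}=1$ and $a_{ij}=-t$ for $i\ne j$, where $0<t<1/2$. Take $b_i=1-2t$, so that $x_i^{\star}=1$ and $\varrho_i=2t$. On every edge, $r_{i\to j}^{(0)}=-t$ and $m_{i\to j}^{(0)}=1-2t^2$, whence $-r_{i\to j}^{(0)}/m_{i\to j}^{(0)}=\eta_{i\to j}^{(0)}/(2-4t^2)$. Because the off-diagonal entries are negative, (\ref{eq:Lm}) is an equality, and Lemma~\ref{lem:res} shows that $r/m$ obeys the same linear recursion as $\eta$. Therefore
\begin{align*}
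x_i^{\star}-x_i^{(k)}=\frac{\eta_{i\to0}^{(k)}}{2-4t^2},\qquad k\ge1.
\end{align*}
For instance, $t=2/5$ and $k=1$ give the error $8/17$ and the bound $16/25$, in the ratio $25/34$. The ratio tends to one as $t\to1/2$. So for no $k$ can (\ref{eq:rate}) be improved by a constant factor independent of $A$.

\subsection{Example 2: A One-way Edge}

Let $n=2$, $a_{11}=a_{22}=1$, $a_{12}=-2$ and $a_{21}=0$. Then $\varrho_1=2$ and $\varrho_2=0$, so Definition~\ref{def:dd} is satisfied, while $\Lambda_{1\to2}^{(k)}=0$. Both situations in Remark~\ref{rem:zero} occur here. Since $\Lambda_{2\to1}^{(k)}=2$ and $\eta_{2\to1}^{(k)}=0$, Theorem~\ref{thm:1} gives zero error at both nodes. Indeed, the first iteration returns the exact solution $(b_1+2b_2,\,b_2)$.

\section{Conclusions}\label{sec7}

We have derived the convergence rate bound of \cite{ZCF} from the residual identity (\ref{eq:res}) and a single induction, without leaving the induced graph.

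The induction step uses only the fact that each incoming message satisfies (\ref{eq:inv}), regardless of when it was sent. Hence (\ref{eq:inv}) also holds when (\ref{eq:update}) is applied to delayed messages, provided that $\Lambda$ and $\eta$ are computed from the messages actually used. This may help with the asynchronous rate analysis proposed as future work in \cite{ZCF}.

\section*{Appendix}

The following is a standard argument of the kind used for Brauer's ovals of Cassini and their graph versions \cite{Brauer,Brualdi}.

\begin{lem}\label{lem:inv}
A weakly $D$-scaled diagonally dominant matrix $A$ is invertible.
\end{lem}

\begin{IEEEproof}
Suppose $Az=0$ and $\|z\|_d=1$. Row $v$ and (\ref{eq:rho}) give $|z_v|\le\varrho_vd_v$ for every $v\in V$. Choose $i$ with $|z_i|=d_i$. Inserting these bounds into row $i$ yields $1\le\varrho_i\max_{v\in N_i}\varrho_v<1$, a contradiction.
\end{IEEEproof}

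\end{document}
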